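# Optimal nearest neighbour weights under light tails: a root-$n$ barrier and its exact constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the excess risk over the whole of $\mathbb R^d$, $d\ge2$, of Euclidean nearest neighbour classifiers whose weights are deterministic, may be negative, and are carried by the nearer half of the sample. The distributions considered are smooth, have Weibull-type tails and more slowly varying log-odds, and have a non-degenerate unbounded decision boundary. They include almost every pair of normal classes with a common covariance matrix. For weights generated by a fixed profile, with vanishing moments when $d\ge4$, we derive an exact expansion of the excess risk. Its bias term comes entirely from a thin shell in the tails. We then show that, in every dimension, the local minimax rate among these classifiers is $n^{-1/2}$ times an explicit power of $\log n$. Among weights that attain this rate locally uniformly we find the best constant, by means of Szegő's theorem.

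## 1 Introduction

A nearest neighbour classifier labels a new point by a weighted vote among the training points closest to it (Fix & Hodges, 1951; Cover & Hart, 1967; Stone, 1977). Samworth (2012) found the best non-negative weights when errors are counted only on a compact set. He also showed that negative weights then give rates arbitrarily close to $n^{-1}$ for smooth distributions. Cannings (n.d.) asked how much of this theory survives when errors are counted everywhere, and which weights are optimal when the tails dominate. We answer both questions for a class of light-tailed distributions in dimension $d\ge2$.

### 1.1 Statistical setting

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times\{1,2\}$, where $d\ge2$. Let $X$ have density $f$, and put $m(x)=2\mathbb P(Y=1\mid X=x)-1$ and $\mathcal S=\{m=0\}$. Given $x$, order the sample by Euclidean distance from $x$. Set $Z_{(i)}=1$ if the $i$th point has label 1, and $Z_{(i)}=-1$ otherwise.

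A *weight vector* is any $\mathbf w_n=(w_1,\dots,w_n)\in\mathbb R^n$ with $\sum_iw_i=1$ and $w_i=0$ for $i>n/2$. We write $s_n^2=\sum_iw_i^2$. The classifier assigns $x$ to class 1 when $T_n(x):=\sum_iw_iZ_{(i)}\ge0$. It *errs* at $x$ if it disagrees there with the Bayes classifier, and its excess risk is
$$\mathcal E_n(\mathbf w_n)=\int_{\mathbb R^d}|m(x)|\,\mathbb P(\text{error at }x)f(x)\,dx .$$

**Definition** A *profile* is a bounded measurable function $w$ on $(0,\infty)$ with bounded support and $\int w=1$. At scale $k$ it generates the weights $\mathbf w^{[k]}$ with entries $\int_{(i-1)/k}^{i/k}w$. It is *admissible* if $\int w(u)u^{2j/d}du=0$ for all integers $1\le j\le d/4$.

For $d=2,3$ every profile is admissible. We write $\|w\|^2=\int w^2$ and $J=\lfloor d/4\rfloor+1$.

### 1.2 Weighted Nearest Neighbour Classifiers

On a compact set, the excess risk with non-negative weights is a variance term of order $1/k$ plus a squared bias term of order $(k/n)^{4/d}$ (Hall, Park & Samworth, 2008; Samworth, 2012). Samworth's optimal weights are generated by $(1+d/2)(1-u^{2/d})_+$ with $k\asymp n^{4/(d+4)}$. The use of vanishing moments to remove bias terms is also his; see Okuno & Shimodaira (2020) for a related construction.

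Less is known over $\mathbb R^d$. Hall & Kang (2005) studied tail effects for univariate kernel classifiers. Cannings (n.d.) treated weighted nearest neighbours for $d=1$ and a spherical normal model for $d\ge5$, leaving $d=2,3,4$ open.

The closest work is that of Cannings, Berrett & Samworth (2020) on the unweighted classifier. They prove that the compact-set expansion persists when $d\ge5$ and enough moments exist. For $d\le4$ and light tails they bound the remainder after the variance term by $o\{1/k+(k/n)^{1-\epsilon}\}$. They also give a bivariate example in which the rate is at best $n^{-1/2}$, up to subpolynomial factors. Gadat, Klein & Marteau (2016) and Zhao & Lai (2021) give worst-case rates under tail conditions. All three papers obtain improvements by letting $k$ depend on $x$. They do not identify the tail term or treat general weights.

### 1.3 Assumptions and Motivating Examples

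Call $h$ *asymptotically homogeneous* of degree $a$, with limit $h_0$, if $t^{-a}h(t\,\cdot)\to h_0$ in $C^1$ on compact subsets of $\mathbb R^d\setminus\{0\}$ as $t\to\infty$. Fix $\alpha>0$ and $\gamma<\alpha$, and put
$$\langle x\rangle=(1+|x|^2)^{1/2},\qquad \rho(x)=\langle x\rangle^{1-\alpha},\qquad \tau(x)=\langle x\rangle^{\gamma-\alpha},\qquad q(x)=f(x)\rho(x)^d .$$

**A. 1.** *$f=e^{-V}$, where $V$ is smooth and asymptotically homogeneous of degree $\alpha$, with limit $V_0>0$.*

**A. 2.** *$m=\tanh\Lambda$, where $\Lambda$ is smooth and asymptotically homogeneous of degree $\gamma$, with limit $\Lambda_0$. Zero is a regular value of both $\Lambda$ and $\Lambda_0$.*

**A. 3.** *For each $j\ge1$, $|\nabla^jV|\le C_j\rho^{-j}$ and $|\nabla^j\Lambda|\le C_j\tau\rho^{-j}$.*

**A. 4.** *$\nabla\Lambda_0\cdot\nabla V_0\neq0$ at some point of $\Gamma:=\{\Lambda_0=0,\ V_0=1\}$.*

These assumptions are in force throughout. Over a distance $\rho$, the density changes by a bounded factor and $m$ changes by $O(\tau)$. Assumption (A. 4) says that, somewhere in the tails, the direction of increasing density is not tangent to $\mathcal S$.

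For normal classes $\mathcal N_d(\pm\mu,\Sigma)$ with $\mu\ne0$ and any positive prior probabilities, $\Lambda$ is affine and $V=\frac12x^T\Sigma^{-1}x-\log\cosh\Lambda+\text{const}$. Thus (A. 1)–(A. 3) hold with $\alpha=2$ and $\gamma=1$, and (A. 4) holds exactly when $\mu$ is not an eigenvector of $\Sigma$. Logistic regression with $\mathcal N_d(0,\Sigma)$ features is covered in the same way, provided the slope vector is non-zero and not an eigenvector of $\Sigma$.

To define neighbourhoods of a distribution, let $\mathcal N(\delta,\ell)$, for $\delta>0$ and $\ell\ge1$, be the set of $\varphi\in C^\ell(\mathbb R^d)$ with $|\nabla^j\varphi|\le\delta\tau\rho^{-j}$ for $0\le j\le\ell$. Write $\mathcal E_{n,\varphi}$ for the excess risk when $\Lambda$ is replaced by $\Lambda+\varphi$ and $f$ is unchanged.

### 1.4 Summary of Results

The distribution enters through $\theta=d-3+\gamma/\alpha$ and two positive constants,
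$$B=\int_{\mathcal S}\frac{f}{2|\nabla\Lambda|}\,d\mathrm{Vol}^{d-1},\qquad 
D=\int_\Gamma\frac{(\nabla\Lambda_0\cdot\nabla V_0)^2\,|\nabla V_0|^{d-4}}{2\,|\nabla\Lambda_0\wedge\nabla V_0|}\,d\mathrm{Vol}^{d-2}.$$
Everything else depends only on $d$. With $I_\nu$ the modified Bessel function, let
$$\psi(t)=\int_{|y|\le t}e^{y_1}dy=(2\pi t)^{d/2}I_{d/2}(t),\qquad g(\psi(t))=\frac{t\psi(t)}{\psi'(t)},$$
$$b_w(\lambda)=\int_0^\infty w(u)g(u/\lambda)\,du,\qquad Q(w)=\int_0^\infty b_w(\lambda)^2d\lambda .$$
By the divergence theorem, $g(\psi(t))$ is the mean of $y_1$ on the sphere $|y|=t$ under the weight $e^{y_1}$. It measures how far the neighbours of a point in the tails are displaced towards the bulk of the data.

Theorem 2.5 shows that, for an admissible profile and $n^\beta\le k\le n^{1-\beta}$ with $\beta>0$ fixed,
$$\mathcal E_n(\mathbf w^{[k]})=\Big\{\frac{B\|w\|^2}{k}+DQ(w)\frac kn\log^\theta\frac nk\Big\}\{1+o(1)\}.\tag{1.1}$$
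Let $G(z)=\int_0^\infty t\,\psi(t)^{-z}dt$, continued meromorphically from $0<\operatorname{Re}z<2/d$, and define
$$\kappa_d=\frac1\pi\exp\Big\{\int_{-\infty}^\infty\frac{\log|G(\frac12+it)|}{\cosh\pi t}\,dt\Big\}\prod_{1\le j<d/4}\cot^2\frac{\pi j}d,$$
$$r_n=n^{-1/2}(\log n)^{\theta/2},\qquad K=2^{1-\theta/2}\kappa_d\sqrt{BD}.$$
Our main result is Theorem 4.2. It shows that the excess risk $Kr_n$ can be approached using profiles that do not depend on the distribution. It also shows that no weights whose excess risk is $O(r_n)$ uniformly on a neighbourhood can do better.

Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $n$, $k$ or $x$.

## 2 Classification in the Tails

Let $p_x(r)=\mathbb P\{X\in B_r(x)\}$, where $B_r(x)$ is the closed ball. Let $M_x(p)$ be the $f$-weighted average of $m$ over the sphere about $x$ that encloses probability $p$, and write $\mathcal D=p\,\partial/\partial p$.

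**Lemma 2.1.** *Fix $j\ge0$ and $A>0$.*

*(a) $|\mathcal D^jM_x(p)|\le C\langle x\rangle^C$ for all $x$ and $p\le3/4$.*

*(b) If $|x|$ is large and $p\le q(x)\langle x\rangle^A$, then $|\mathcal D^j\{M_x(p)-m(x)\}|\le C\tau(x)[1+\log_+\{p/q(x)\}]$.*

*(c) The map $(x,t)\mapsto M_x(t^d)$ is smooth on $\mathbb R^d\times[0,1)$. There are bounded functions $c_l(x)$ such that, uniformly over $x$ and $p\le\min\{Aq(x),3/4\}$,*
$$\frac{M_x(p)-m(x)}{\tau(x)}=\sum_{l=1}^{J-1}c_l(x)\{p/q(x)\}^{2l/d}+O\big[\{p/q(x)\}^{2J/d}\big].$$

*(d) Let $a=-\nabla\Lambda\cdot\nabla V/|\nabla V|^2$. As $|x|\to\infty$ with $|\Lambda(x)|\le A\tau(x)$, uniformly for $p\le Aq(x)$,*
$$M_x(p)=m(x)+a(x)\,g\{p|\nabla V(x)|^d/f(x)\}+o\{\tau(x)\}.$$

*Proof.* Let $\Omega(r)$ and $\Omega_1(r)$ be the integrals of $f(x+r\omega)$ and $\{m(x+r\omega)-m(x)\}f(x+r\omega)$ over unit vectors $\omega$. Then $p_x'=r^{d-1}\Omega$, $M_x-m(x)=\Omega_1/\Omega$, and $\mathcal D=L\partial_r$ with $L=p_x/p_x'$.

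Suppose that $\rho\ge\rho_*$ and $\tau\le\tau_*$ on $B_r(x)$. By (A. 3),
$$|\partial_r^{j}(\Omega'/\Omega)|\le C\rho_*^{-j-1},\qquad|\partial_r^j(\Omega_1/\Omega)|\le C\tau_*(1+r/\rho_*)\rho_*^{-j}.$$
Suppose also that $L(r)\le\Theta\min(r,\rho_*)$ with $\Theta\ge1$. Repeated differentiation of $L'=1-L\{(d-1)/r+\Omega'/\Omega\}$ gives $|L^{(j)}|\le C\Theta\min(r,\rho_*)^{1-j}$. Hence
$$|\mathcal D^j\{M_x-m(x)\}|\le C\Theta^j\tau_*(1+r/\rho_*).\tag{2.1}$$
If $r\le\rho_*$, then $f$ varies by a bounded factor on the ball, so we may take $\Theta=C$.

(a) By (A. 1) and Euler's identity, there is a ball $B_{R_0}(0)$ of probability greater than $3/4$ outside which $y\cdot\nabla V(y)\ge d+1$. The ball $B_r(x)$ cannot contain it. Thus $r\le|x|+R_0$, and we may take $\rho_*=c\langle x\rangle^{-\alpha}$ and $\tau_*=1$.

If the two balls are disjoint, then $p_x(r)\le\int_{B_r(x)}\operatorname{div}\{-yf(y)\}\,dy\le(|x|+r)p_x'(r)$. Otherwise the sphere $\partial B_r(x)$ meets $B_{R_0}(0)$, so $p_x'(r)\ge c\min(r,1)^{d-1}\ge cp_x(r)$. In both cases $L\le C\langle x\rangle$, and (2.1) applies.

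(b) For large $|x|$ we have $|\nabla V(x)|\asymp1/\rho(x)$. Let $e=-\nabla V(x)/|\nabla V(x)|$. On $B_{c|x|}(x)$ we have $\rho\asymp\rho(x)$, $\tau\asymp\tau(x)$ and, by (A. 1), $e\cdot\nabla f\ge cf/\rho(x)$. The divergence theorem gives $L(r)\le C\rho(x)$ for $r\le c|x|$. So we may take $\Theta=C$, and
$$p_x(r)\ge cq(x)e^{cr/\rho(x)}\qquad\text{for }\rho(x)\le r\le c|x|.\tag{2.2}$$
Since $|x|/\rho(x)\asymp|x|^\alpha$, the condition on $p$ forces $r\le C\rho(x)[1+\log_+\{p/q(x)\}]$. Now use (2.1).

(c) Here $r=\rho(x)t$ with $t$ bounded. The functions $\Omega/f(x)$ and $\Omega_1/\{\tau(x)f(x)\}$ are even in $t$ and have bounded derivatives. The first is bounded away from zero and the second vanishes at $t=0$. Moreover,
$$\{p/q(x)\}^{1/d}=t\Big\{\int_0^1u^{d-1}\Omega(ru)\,du\Big/f(x)\Big\}^{1/d}$$
is odd in $t$, has bounded derivatives, and has first derivative bounded away from zero. Both claims follow by inverting this map and applying Taylor's theorem.

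(d) Put $h=1/|\nabla V(x)|$. By (A. 1) and (A. 2), uniformly for bounded $y$,
$$f(x+hy)/f(x)=e^{e\cdot y}+o(1),\qquad m(x+hy)-m(x)=h\nabla\Lambda(x)\cdot y+o\{\tau(x)\}.$$
At radius $ht$, therefore, $p=f(x)h^d\psi(t)\{1+o(1)\}$ and $M_x(p)-m(x)=h\{\nabla\Lambda(x)\cdot e\}g(\psi(t))+o\{\tau(x)\}$. □

The calculations in (b) and (c) also apply with $e^{y_1}$ and $y_1$ in place of $f$ and $m$. They show that $g$ has an expansion in positive powers of $u^{2/d}$ at zero, and that
$$|(u\partial_u)^jg(u)|\le C_{j,\sigma}u^\sigma\qquad\text{for all }u>0\text{ and }0<\sigma\le2/d.\tag{2.3}$$

The variables $U_{(i)}=p_x(|X_{(i)}-x|)$ are uniform order statistics. Given them, the $Z_{(i)}$ are independent with means $M_x(U_{(i)})$. With $F_n(x)=\sum_iw_iM_x(i/n)$, we have
$$T_n(x)-F_n(x)=\sum_iw_i\{Z_{(i)}-M_x(U_{(i)})\}+\sum_iw_i\{M_x(U_{(i)})-M_x(i/n)\}.\tag{2.4}$$

**Lemma 2.2.** *The first sum in (2.4) has $L^4$ norm at most $Cs_n$. The second has $L^4$ norm at most*
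$$C\langle x\rangle^C\sum_i|w_i|i^{-1/2}\le C\langle x\rangle^Cs_n\sqrt{\log n}.$$
*For $x$ in a fixed compact set, its norm is at most $C\sum_i|w_i|i^{-1/2}(i/n)^{1/d}\le Cs_n$. These bounds are uniform over $\varphi\in\mathcal N(\delta,1)$.*

*Proof.* The first bound follows from conditional independence. For $i\le n/2$ and any $U$,
$$|M_x(U)-M_x(i/n)|\le C\langle x\rangle^C|nU/i-1|.$$
This follows from Lemma 2.1(a) if $|nU/i-1|\le1/2$, and is trivial otherwise. On a compact set the left side is also at most $C|U^{1/d}-(i/n)^{1/d}|\le C(i/n)^{1/d}|nU/i-1|$. Now use $\|nU_{(i)}/i-1\|_4\le Ci^{-1/2}$ and Cauchy–Schwarz. Only the first derivative of $m$ has been used, which gives the uniformity. □

**Lemma 2.3.** *Let $V_R=R^{-\alpha}V(R\,\cdot)$ and $\Lambda_R=R^{-\gamma}\Lambda(R\,\cdot)$. The set $\Gamma$ is a compact $(d-2)$-manifold, and $\{\Lambda_R=y,\ V_R=1+t\}$ converges to it in the $C^1$ sense as $R\to\infty$ and $y,t\to0$. For $v\ge1$ and $0<y\le1/2$,*
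$$\mathbb P\{|m(X)|\le y,\ v\le V(X)\le v+1\}\le Cy\,e^{-v}v^{(d-\gamma)/\alpha-1}.\tag{2.5}$$
*Also $\mathbb P\{|m(X)|\le y\}\le Cy$ and $\mathbb P\{V(X)\ge v\}\le Ce^{-v}v^{d/\alpha}$. For small $\delta$ these bounds are uniform over $\varphi\in\mathcal N(\delta,1)$.*

*Proof.* On $\Gamma$, Euler's identity gives $x\cdot\nabla\Lambda_0=0$ and $x\cdot\nabla V_0=\alpha$, so the two gradients are linearly independent. Cover $\Gamma$ by finitely many small balls on which $\Lambda_0$, $V_0$ and $d-2$ linear functions are $C^1$ coordinates. They remain coordinates after any $C^1$-small perturbation of $(\Lambda_0,V_0)$. This proves the first statement.

For large $v$, put $R=v^{1/\alpha}$. The shell $\{1\le V_R\le1+1/v\}$ has volume $O(1/v)$, because the radial derivative of $V_R$ is bounded below there. Its subset on which $|\Lambda_R|\le2yR^{-\gamma}$ has volume $O(yR^{-\gamma}/v)$. This follows from the coordinates if $yR^{-\gamma}$ is small, and is trivial otherwise. Multiplying by $R^de^{-v}$ gives (2.5). For bounded $v$, use $\Lambda$ as a local coordinate near $\mathcal S$.

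The remaining bounds follow by summing over shells. Finally, $\varphi$ changes $\Lambda_R$ on annuli, and $\Lambda$ on compact sets, by $O(\delta)$ in $C^1$. □

In particular, $B<\infty$. The next definition describes the weights for which we prove a lower bound at a fixed distribution.

**Definition** Let $k=k_n\in[n^\beta,n^{1-\beta}]$ for some $\beta>0$. A sequence of weight vectors is *regular at scale $k$* if $s_n^2=O(1/k)$ and there is an $N$ such that, for every $\nu<1/2$,
$$\Big|\sum_iw_i\chi(i/\lambda)\Big|\le C_\nu(k/\lambda)^\nu\|\chi\|_{C^N}\tag{2.6}$$
for all $\lambda\ge k$ and all smooth $\chi$ supported in $[1/2,2]$.

Fix a smooth $\chi_0$ equal to 1 on $[0,1]$ and 0 on $[2,\infty)$. For $j\ge1$ put $\chi_j(u)=\chi_0(u/2^j)-\chi_0(u/2^{j-1})$, so that $\sum_{j\ge0}\chi_j=1$. For regular weights, smooth $h$ and $j\ge0$,
$$\Big|\sum_iw_i\chi_j(i/k)h(i/n)\Big|\le C2^{-j/3}\max_{l\le N}\ \sup_{p\le\min(2^{j+1}k/n,\,3/4)}|\mathcal D^lh(p)|.\tag{2.7}$$
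For $j=0$ this is Cauchy–Schwarz. For $j\ge1$, cut $h$ off smoothly between $1/2$ and $3/4$, which leaves the sum unchanged, and apply (2.6).

Along a subsequence, the step functions $u\mapsto kw_{\lceil ku\rceil}$ converge weakly in $L^2(0,\infty)$ to a *limit* $w$. For every $\nu<1/2$, and $\chi$ as in (2.6), it satisfies
$$\Big|\int w(u)\chi(u/\lambda)\,du\Big|\le C_\nu\lambda^{-\nu}\|\chi\|_{C^N}\qquad(\lambda\ge1).\tag{2.8}$$
We interpret $\int wh$ as $\sum_j\int w\chi_jh$. Then $\int w=1$, by (2.7). Let $\mathcal W$ be the class of $w\in L^2$ that satisfy (2.8) for some $N$ and have $\int w=1$. By (2.3), for $w\in\mathcal W$ the function $b_w$ is continuous and
$$|b_w(\lambda)|\le C_\sigma\lambda^{-\sigma}\qquad\text{for all }\lambda>0\text{ and }0<\sigma<\min(2/d,1/2).\tag{2.9}$$

**Proposition 2.4.** *Let $(\mathbf w_n)$ be regular at scale $k$, with limit $w$. If $B'<B\|w\|^2$ and $D'<DQ(w)$, then for all large $n$*
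$$\mathcal E_n(\mathbf w_n)\ge\frac{B'}k+D'\,\frac kn\log^\theta\frac nk .$$

*Proof.* We bound the contributions of two disjoint regions.

*Step 1: the body.* As in Samworth (2012), we integrate along normals to $\mathcal S$. Take a compact $\mathcal S_0\subset\mathcal S$ and a small $\epsilon>0$. For $x_0\in\mathcal S_0$ and $|y|\le\epsilon\sqrt k$, let $x_n(y)$ be the nearby point on the normal through $x_0$ at which $m=y/\sqrt k$. The tube formed by these points contributes
$$\frac{1+O(\epsilon)}k\int_{\mathcal S_0}\frac{f}{|\nabla\Lambda|}\,\mathcal I_n\,d\mathrm{Vol}^{d-1},\qquad \mathcal I_n(x_0)=\int_{|y|\le\epsilon\sqrt k}|y|\,\mathbb P\{\text{error at }x_n(y)\}\,dy.\tag{2.10}$$

Fix $x_0$ and $y$, and put $\Delta(p)=M_{x_n(y)}(p)-M_{x_0}(p)-y/\sqrt k$. Then $\Delta(0)=0$, so Lemma 2.1(c) gives $|\mathcal D^l\Delta(p)|\le Ck^{-1/2}p^{1/d}$ for $p\le3/4$.

Couple the votes at $x_0$ and $x_n(y)$ by using the same $U_{(i)}$ and setting $Z_{(i)}=\operatorname{sgn}\{M_x(U_{(i)})-\xi_i\}$, with common independent $\xi_i$ uniform on $[-1,1]$. We may ignore the event $U_{(\lfloor n/2\rfloor)}>3/4$, which has exponentially small probability. The difference of the two votes is
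$$\frac y{\sqrt k}+\sum_iw_i\Delta(i/n)+\sum_iw_i\{\Delta(U_{(i)})-\Delta(i/n)\},$$
plus a conditionally centred term of variance $O(s_n^2k^{-1/2})$. By (2.7), the first sum is at most $Ck^{-1/2}\sum_j2^{-j/3}\min(1,2^jk/n)^{1/d}=o(k^{-1/2})$ in absolute value. The second is $O_P(k^{-1/2}s_n)$, as in Lemma 2.2. Hence
$$\sqrt k\,\{T_n(x_n(y))-T_n(x_0)\}\to y\quad\text{in probability.}$$

Take any subsequence along which $\sqrt kF_n(x_0)$ converges in $[-\infty,\infty]$ and $\sqrt kT_n(x_0)$ converges in law to a variable $\xi$ in $[-\infty,\infty]$. Fatou's lemma gives
$$\liminf\mathcal I_n(x_0)\ge\int|y|\,\mathbb P\{y(y+\xi)<0\}\,dy=\tfrac12\mathbb E\xi^2 .$$
By Lemma 2.2, either $|\xi|=\infty$ or $\mathbb E\xi^2=\lim k\mathbb ET_n(x_0)^2$. Now
$$k\mathbb ET_n(x_0)^2\ge k\sum_iw_i^2\,\mathbb E\{1-M_{x_0}(U_{(i)})^2\},$$
and $\mathbb EM_{x_0}(U_{(i)})^2\to0$ uniformly for $i\le Ak$, for each $A$. Weak lower semicontinuity of the norm gives $\mathbb E\xi^2\ge\|w\|^2$. Thus $\liminf\mathcal I_n(x_0)\ge\|w\|^2/2$ for every $x_0$. By Fatou's lemma again, (2.10) eventually exceeds $B'/k$, provided $\mathcal S_0$ is large and $\epsilon$ is small.

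*Step 2: the critical shell.* Let $v_n\sim\log(n/k)$ be the large solution of $e^{-v}v^{d(1-\alpha)/\alpha}=k/n$. Put
$$R_n=v_n^{1/\alpha},\qquad\tau_n=R_n^{\gamma-\alpha},\qquad H_n=(k/n)v_n^\theta,\qquad\mathcal A=\{|V-v_n|\le A,\ |\Lambda|\le A'\tau_n\}.$$
On $\mathcal A$ we have $q\asymp k/n$, and $\lambda(x):=nf(x)/\{k|\nabla V(x)|^d\}$ stays in a compact subset of $(0,\infty)$.

Apply (2.7) to $h=M_x-m(x)$. By Lemma 2.1(a), the terms with $2^j>R_n^{C_1}$ sum to $o(\tau_n)$ if $C_1$ is large. By Lemma 2.1(b), each other term is at most $C\tau_n(1+j)2^{-j/3}$. For fixed $j$, Lemma 2.1(d) and weak convergence show that the $j$th term is
$$a(x)\int w(u)\chi_j(u)g\{u/\lambda(x)\}\,du+o(\tau_n).$$
This is uniform in $x$, since the test functions form a precompact set in $L^2$. Also $\|T_n-F_n\|_4=o(\tau_n)$ by Lemma 2.2. So, uniformly on $\mathcal A$,
$$T_n(x)=m(x)+a(x)b_w\{\lambda(x)\}+o_P(\tau_n).$$

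Write $x=R_nx'$, $V(x)=v_n+t$ and $\Lambda(x)=\tau_ny$, and let $a_0=-\nabla\Lambda_0\cdot\nabla V_0/|\nabla V_0|^2$. Up to errors $o(1)$,
$$m(x)/\tau_n=y,\qquad a(x)/\tau_n=a_0(x'),\qquad\lambda(x)=e^{-t}|\nabla V_0(x')|^{-d}.$$
Apply the coarea formula to $(\Lambda,V)$, use Lemma 2.3, and note that $e^{-v_n}\tau_n^2R_n^{d-\alpha-\gamma}=H_n$. The contribution of $\mathcal A$, divided by $H_n$, converges to
$$\int_\Gamma\int_{-A}^A\frac{e^{-t}\min\{|a_0\,b_w(e^{-t}|\nabla V_0|^{-d})|,A'\}^2}{2\,|\nabla\Lambda_0\wedge\nabla V_0|}\,dt\,d\mathrm{Vol}^{d-2}.\tag{2.11}$$
As $A,A'\to\infty$, this increases to $DQ(w)$. □

**Theorem 2.5.** *Assume (A. 1)–(A. 4). Let $w$ be an admissible profile and $\beta\in(0,1/2)$. Then $Q(w)<\infty$, and (1.1) holds uniformly for $k\in[n^\beta,n^{1-\beta}]$. For small $\delta$, the supremum of $\mathcal E_{n,\varphi}(\mathbf w^{[k]})$ over $\varphi\in\mathcal N(\delta,2J)$ is $O\{1/k+(k/n)\log^\theta n\}$.*

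*Proof.* The vanishing moments give $b_w(\lambda)=O(\lambda^{-2J/d})$ as $\lambda\to\infty$. Since $4J>d$, this and (2.9) show that $Q(w)<\infty$. Theorem 3.2, whose proof is purely analytic, shows that $Q(w)>0$. For any sequence $k=k_n$ in the stated range the weights are regular with limit $w$. So Proposition 2.4 gives the lower bound.

For the upper bound, note that $|w_i|\le C/k$, that $w_i=0$ for $i>Ck$, and that $\sum_iw_i(i/k)^{2l/d}=O(1/k)$ for $1\le l<J$. By Lemma 2.3, the region $V>v_n+C_2\log\log n$ has probability $o(H_n)$ if $C_2$ is large, and we discard it.

Elsewhere, Lemma 2.1(b) and (c) give $|F_n-m|\le\bar b+C/k$, where $\bar b$ is as follows. Fix a large $v_0$. On $\{V\le v_0\}$, take $\bar b=\bar b_0:=C(k/n)^{2J/d}$. On the remaining layers $v_n+j\le V<v_n+j+1$, $j\in\mathbb Z$, take
$$\bar b=C\tau\,e^{-2J|j|/d}(1+|j|)^C\quad(j\le0),\qquad\bar b=C\tau\,(1+j)\quad(j>0).$$
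Here we used that $(v_n+j)/v_n$ lies between $(1+|j|)^{-1}$ and $1+|j|$. For large $v_0$ and $n$, we have $\bar b\le1/4$ throughout.

An error at $x$ requires $|T_n-m|\ge|m|$. By Lemma 2.2 and Markov's inequality,
$$\mathbb P(\text{error at }x)\le\mathbb 1_{\{|m|\le2\bar b\}}+\min\{1,\ C\langle x\rangle^Ck^{-2}m^{-4}\}.\tag{2.12}$$
By Lemma 2.3, the second term contributes at most $Ce^{-v_0}v_0^C/k$ on $\{V>v_0\}$. By (2.5), the first term contributes on layer $j$ at most
$$CH_ne^{-(4J/d-1)|j|}(1+|j|)^C\quad(j\le0),\qquad CH_ne^{-j}(1+j)^C\quad(j>0).\tag{2.13}$$
These bounds are summable, so the layers with $|j|\ge A$ contribute an arbitrarily small multiple of $H_n$ when $A$ is large. On the other layers, $\{|m|\le2\bar b\}\subset\mathcal A$ for large $A'$. By (2.11), the set $\mathcal A$ contributes at most $\{DQ(w)+o(1)\}H_n$.

The region $\{V\le v_0\}$ contributes $O(1/k+\bar b_0^2)$ by (2.12), and $\bar b_0^2=o(H_n)$. Passing to a subsequence, either $1/k=O(\bar b_0^2)$ or $k\bar b_0^2\to0$. In the first case the region is negligible.

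In the second case we return to Step 1. Now $\sqrt kF_n(x_0)\to0$, $ks_n^2\to\|w\|^2$, and the second sum in (2.4) is $o(k^{-1/2})$ in $L^4$. Hence $\mathbb E\xi^2=\|w\|^2$. By (2.12), the integrand of $\mathcal I_n$ is dominated by $C|y|\min(1,y^{-4})$, so $\mathcal I_n\to\|w\|^2/2$ boundedly. If $\mathcal S_0$ is large enough, the part of $\{V\le v_0\}$ outside the tube contributes $O(k^{-2})$. The region therefore contributes at most $\{B\|w\|^2+o(1)\}/k$. Letting $v_0,A\to\infty$ proves (1.1).

The bounds (2.12) and (2.13) use only Lemma 2.3 and the first $2J$ derivatives of $m$. Summing them over all layers proves the last assertion. □

## 3 Optimal Weight Profiles

By (1.1), a profile should minimise $\|w\|^2Q(w)$. We solve this problem with the Mellin transform $\hat w(z)=\int w(u)u^zdu$. The substitution $u=\psi(t)$ shows that $G(z)=\int_0^\infty g(u)u^{-z-1}du$. Let $\pi_\sigma(t)=\{2\sigma\cosh(\pi t/2\sigma)\}^{-1}$. This is a probability density, and $\int\pi_\sigma\log\pi_\sigma=-\log(4\sigma)$.

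**Lemma 3.1.** *The function $G$ is meromorphic on $\operatorname{Re}z>0$, with at most polynomial growth in closed vertical strips. Its poles are simple and are exactly the points $2j/d$, $j\ge1$. As $\sigma\uparrow1/2$, the integral $\int\log|G(\sigma+it)|\pi_\sigma(t)dt$ converges to its value at $\sigma=1/2$, which is finite.*

*Proof.* The integral defining $G$ over $t\ge1$ is analytic on $\operatorname{Re}z>0$ and bounded in closed strips. The product formula for Bessel functions gives $\psi(t)=a_dt^d\Psi(t)$, where $a_d$ is the volume of the unit ball, $\Psi(t)=\prod_l(1+t^2/t_l^2)$, and the $t_l$ are the positive zeros of the Bessel function of order $d/2$.

Hence $\Psi^{-z}$ has Taylor series $\sum_jP_j(z)t^{2j}$, where the $P_j$ are polynomials and $(-1)^jP_j(z)>0$ for $z>0$. The $j$th term contributes $a_d^{-z}P_j(z)/(2j+2-dz)$ to the integral over $[0,1]$, and the Taylor remainders grow polynomially in $z$. This proves the first two statements.

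For suitable $c$ and integer $M$, the function $\tilde G(z)=cG(z)(z+1)^{-M}\prod_{j\le2d}(z-2j/d)$ is analytic and bounded by 1 on $1/4\le\operatorname{Re}z\le5/2$. Fix $z_0\in(1,2)$ with $\tilde G(z_0)\neq0$. On the strip $\sigma\le\operatorname{Re}z\le\sigma+2$, the value $\log|\tilde G(z_0)|$ is at most the Poisson integral of $\log|\tilde G|\le0$. The Poisson kernel is at least $ce^{-\pi|t|/2}$, so
$$\sup_{1/4\le\sigma\le1/2}\int\big|\log|G(\sigma+it)|\big|\,e^{-\pi|t|/2}dt<\infty .$$
Since $\pi_\sigma(t)\le Ce^{-\pi|t|}$, large $|t|$ contribute uniformly little. On bounded intervals we have convergence, because $\log|G|$ has only isolated logarithmic singularities. □

**Theorem 3.2.** *Every $w\in\mathcal W$ satisfies $\|w\|^2Q(w)\ge\kappa_d^2$. The infimum of $\|w\|^2Q(w)$ over admissible profiles is $\kappa_d^2$. A profile that is not admissible has $Q(w)=\infty$.*

*Proof.* Suppose that $Q(w)<\infty$. By (2.8), $\hat w$ is analytic on $|\operatorname{Re}z|<1/2$ and grows polynomially in closed substrips. By (2.9) and Cauchy–Schwarz, the left side of
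$$\int_0^\infty b_w(\lambda)\lambda^{z-1}d\lambda=\hat w(z)G(z)\tag{3.1}$$
is analytic on $0<\operatorname{Re}z<1/2$. For small $\operatorname{Re}z$, this identity follows from Fubini's theorem applied to each $w\chi_j$; the summation over $j$ is justified by (2.3) and (2.8). It extends to the whole strip by continuation. By Lemma 3.1, $\hat w$ must then vanish at $2j/d$ for $1\le j<d/4$.

Plancherel's theorem gives, as $\sigma\uparrow1/2$,
$$\int|(\hat wG)(\sigma+it)|^2dt=2\pi\int b_w(\lambda)^2\lambda^{2\sigma-1}d\lambda\to2\pi Q(w).\tag{3.2}$$
For a profile, $\hat w$ is analytic at $1/2$, and (3.2) excludes a pole of $\hat wG$ there too. This proves the last statement of the theorem.

Let $\Phi(z)=\hat w(z)e^{\epsilon z^2}$, so that $\Phi(0)=1$. As $\sigma\uparrow1/2$, $\Phi(-\sigma+i\,\cdot)$ converges in $L^2$ to $e^{\epsilon z^2}$ times the Mellin–Plancherel transform of $w$ on $\operatorname{Re}z=-1/2$. For the part $w\chi_0$ this follows from Plancherel's theorem, and for the rest from (2.8) and dominated convergence. Thus
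$$\limsup_{\sigma\uparrow1/2}\int|\Phi(-\sigma+it)|^2dt\le2\pi e^{\epsilon/2}\|w\|^2.\tag{3.3}$$

The map $z\mapsto\tan(\pi z/4\sigma)$ takes the strip $|\operatorname{Re}z|<\sigma$ onto the unit disc. Normalised arc length corresponds to $\frac12\pi_\sigma(t)dt$ on each edge. Since $\Phi$ is bounded on the strip, Jensen's formula gives, for $\sigma$ near $1/2$,
$$4\sum_{1\le j<d/4}\log\cot\frac{\pi j}{2\sigma d}\le\int\Big\{\log|\Phi(-\sigma+it)|^2+\log|(\Phi G)(\sigma+it)|^2-2\log|G(\sigma+it)|\Big\}\pi_\sigma(t)\,dt .$$
By concavity of the logarithm, $\int\pi_\sigma\log h\le\log\{(4\sigma)^{-1}\int h\}$ for $h\ge0$. Apply this to the first two terms. Then let $\sigma\uparrow1/2$, using (3.2), (3.3) and Lemma 3.1, and finally let $\epsilon\downarrow0$. We obtain
$$4\sum_{1\le j<d/4}\log\cot\frac{\pi j}d+2\int\frac{\log|G(\frac12+it)|}{\cosh\pi t}\,dt\le\log\{\pi^2\|w\|^2Q(w)\},$$
which is the required inequality.

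For sharpness we use Szegő's theorem (Garnett, 1981, Chapter IV). It states that, for integrable $\Delta\ge0$ on the unit circle with normalised arc length, the infimum of $\int|P|^2\Delta$ over polynomials with $P(0)=1$ is $\exp\int\log\Delta$. Put $\zeta=\tan(\pi z/2)$ and
$$E(\zeta)=(1+\zeta^2)\prod_{1\le j\le d/4}\{1-\zeta\cot(\pi j/d)\},\qquad\Phi(z)=P(\zeta)E(\zeta).$$
Then
$$\frac1{2\pi}\int\big\{|\Phi(-\tfrac12+it)|^2+|(\Phi G)(\tfrac12+it)|^2\big\}\,dt=\int|P|^2\Delta,\tag{3.4}$$
where $\Delta=|E|^2\cosh(\pi t)/\pi$ on the left half of the circle, with an additional factor $|G|^2$ on the right half. The function $\Delta$ is bounded, because $|1+\zeta^2|=O(e^{-\pi|t|})$ and $E$ cancels any pole of $G$ at $1/2$.

The geometric means of $|E|^2$ and of $\cosh\pi t$ are $\prod_{1\le j<d/4}\cot^2(\pi j/d)$ and 2 respectively. Hence $\exp\int\log\Delta=2\kappa_d$, and (3.4) can be made arbitrarily close to $2\kappa_d$. By symmetry, $P$ may be taken to have real coefficients.

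The function $\Phi$ is analytic on $|\operatorname{Re}z|<1$ and decays exponentially in closed substrips. By Mellin inversion, $\Phi=\hat w$ for a real $w$ such that $e^yw(e^y)$ and all its derivatives are $O(e^{-3|y|/4})$. Truncate this function smoothly to $|y|\le A$. As $A\to\infty$, the transforms converge to $\Phi$ uniformly on $|\operatorname{Re}z|\le2/3$, even after multiplication by any power of $z$. We restore the values at $0$ and at $2j/d$, $1\le j\le d/4$, by adding vanishing multiples of fixed functions in $C_c^\infty(0,\infty)$.

This yields admissible profiles $w_A$. For them, (3.1) holds on $0<\operatorname{Re}z<2J/d$, so $\|w_A\|^2+Q(w_A)$ converges to (3.4) by Plancherel's theorem. Near $z=1/2$, the convergence of $\hat w_AG$ follows from the maximum principle. Since $2\|w_A\|Q(w_A)^{1/2}\le\|w_A\|^2+Q(w_A)$, the proof is complete. □

**Remarks**

- Replacing $G$ by 1 and omitting the product gives Carlson's (1934) inequality $(\int w)^4\le\pi^2\int w^2\int u^2w^2$. Theorem 3.2 is a weighted version of it.
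- Further vanishing moments reduce the bias on compact sets. The theorem shows that they cannot make $Q(w)$ small without making the variance large.

## 4 Arbitrary Weights

To remove the regularity condition, we require the rate to persist under small changes in the distribution. This is the usual way of excluding superefficiency in local minimax theory (Hájek, 1972).

**Definition** A sequence of weight vectors is *stable* if $\sup_{\varphi\in\mathcal N(\delta,\ell)}\mathcal E_{n,\varphi}(\mathbf w_n)=O(r_n)$ for some $\delta>0$ and $\ell\ge1$.

**Proposition 4.1.** *Every stable sequence is regular at scale $k=1/r_n$.*

*Proof.* Fix $\lambda\in[k,n]$. We perturb $m$ at random near the part of $\mathcal S$ where a ball of radius $\rho$ holds about $\lambda$ observations. Constants below do not depend on $\lambda$.

*Step 1: the perturbation.* If $\lambda\le c_0n$, with $c_0$ small, let $v\asymp\log(n/\lambda)$ be the large solution of $e^{-v}v^{d(1-\alpha)/\alpha}=\lambda/n$. By Lemma 2.3, there are at least $cv^{d-2}$ points $x_l\in\mathcal S\cap\{V=v\}$ such that the balls $B_{L\rho(x_l)}(x_l)$ are disjoint. By (2.2), we can choose the constant $L\ge4$ so that $p_x\{L\rho(x_l)/4\}\ge2\lambda/n$ whenever $|x-x_l|\le\rho(x_l)$.

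If $\lambda>c_0n$, set $v=1$ and use a single fixed point $x_1\in\mathcal S$. Take $L$ large enough that the same probability is at least $3/4$.

Let $(e_\xi)_{\xi\in\mathbb Z^d}$ be the real trigonometric basis of $L^2([-1,1]^d)$. Let $\Xi$ be smooth, supported in the unit ball, and equal to 1 on $B_{1/2}(0)$. With $N=\ell+d+1$, put
$$h_{l\xi}(x)=\delta'\tau(x_l)\langle\xi\rangle^{-N}(\Xi e_\xi)\Big(\frac{x-x_l}{L\rho(x_l)}\Big),\qquad m_{\mathbf a}=m+\sum_{l,\xi}a_{l\xi}h_{l\xi},$$
where the $a_{l\xi}$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Since $\Lambda$ is bounded on the balls, for a small constant $\delta'$ we always have $m_{\mathbf a}=\tanh(\Lambda+\varphi)$ with $\varphi\in\mathcal N(\delta,\ell)$. Write $\mathbb P_{\mathbf a}$ and $\mathbb E_{\mathbf a}$ for probability and expectation under the resulting distribution.

For $x\in\bigcup_lB_{c_1\rho(x_l)}(x_l)$, the vector $\mathbf h=(h_{l\xi}(x))$ has Euclidean norm $|\mathbf h|\asymp v^{\gamma/\alpha-1}$. If $c_1$ is small, then $|m(x)|\le|\mathbf h|/100$. This union has probability at least $cv^{d-2}\lambda/n$. By stability and Fubini's theorem, it contains a point $x$, fixed from now on, at which
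$$\mathbb E\big\{|m_{\mathbf a}(x)|\,\mathbb P_{\mathbf a}(\text{error at }x)\big\}\le C|\mathbf h|\epsilon^2,\qquad\epsilon^2:=\frac{nr_n}{\lambda v^\theta}=\frac k\lambda\Big(\frac{\log n}v\Big)^\theta.\tag{4.1}$$
Since $c\le(\log n)/v\le C\{1+\log(\lambda/k)\}$, we have $\epsilon\le C_\nu(k/\lambda)^\nu$ for every $\nu<1/2$. We take $\lambda\ge Ak$, with $A$ a large constant, so that $\epsilon$ is small.

*Step 2: the vote must follow the perturbation.* Let $\mu(h)=\mathbb E\sum_iw_ih(X_{(i)})$ and $\mathbf u=(\mu(h_{l\xi}))$. Write $\mathbf u=u_1\mathbf e_1+u_2\mathbf e_2$, where $\mathbf e_1=\mathbf h/|\mathbf h|$, the unit vector $\mathbf e_2$ is orthogonal to $\mathbf e_1$, and $u_2\ge0$. With $t_1=m_{\mathbf a}(x)/|\mathbf h|$ and $t_2=\mathbf a\cdot\mathbf e_2$,
$$\mathbb E_{\mathbf a}T_n(x)=\text{const}+u_1t_1+u_2t_2 .$$
The pair $(\mathbf a\cdot\mathbf e_1,\mathbf a\cdot\mathbf e_2)$ has a log-concave density with mean zero and identity covariance. Any such planar density exceeds a positive absolute constant on the disc of radius $1/9$ about the origin (Lovász & Vempala, 2007, Theorem 5.14). So the density of $(t_1,t_2)$ is at least $c$ on $[-1/20,1/20]^2$.

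By Lemma 2.2 and Chebyshev's inequality, with $\omega_0=-s_n(\log n)^C$,
$$\mathbb P_{\mathbf a}(\text{error at }x)\ge c\quad\text{whenever}\quad\operatorname{sgn}(t_1)\,\mathbb E_{\mathbf a}T_n(x)<\omega_0.\tag{4.2}$$
When $\lambda=n$, (4.2) holds even with $\omega_0=cs_n>0$. Indeed, $x$ then lies in a fixed compact set, so $|M_x(p)|\le1-c$ for $p\le3/4$. The centred vote therefore has variance at least $cs_n^2$ and fourth moment at most $Cs_n^4$. By Hölder's inequality, its positive and negative parts both have mean at least $cs_n$. By the Paley–Zygmund inequality, each exceeds $cs_n$ with probability at least $c$.

Consider the rectangle $[C_3\epsilon,2C_3\epsilon]\times[-1/20,-1/40]$ and its reflection through the origin. If $C_3$ is large, each contains a point at which $\operatorname{sgn}(t_1)\mathbb E_{\mathbf a}T_n(x)\ge\omega_0$, since otherwise (4.2) would contradict (4.1). Adding these two inequalities gives
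$$u_2/20+2\omega_0\le C\epsilon|u_1|.\tag{4.3}$$

*Step 3: radial test functions.* Let $\chi$ be smooth, constant on $[0,1/2]$ and zero on $[2,\infty)$. Fix a smooth $\chi_*$ equal to 1 on $[0,2/3]$ and 0 on $[3/4,1]$. Define
$$h(x')=\chi(np/\lambda)\chi_*(p),\qquad p=p_x(|x'-x|).$$
In the rescaled coordinates of the ball containing $x$, this function is supported in $B_{1/2}(0)$ and has $C^N$ norm at most $C\|\chi\|_{C^N}$. Its Fourier series therefore gives $h=\sum_\xi c_\xi h_{l\xi}$ with $|\mathbf c|\le C\|\chi\|_{C^N}/|\mathbf h|$. Now $\mathbf c\cdot\mathbf h=h(x)=\chi(0)$ and $\mathbf c\cdot\mathbf u=\mu(h)$. With $\omega=u_1/|\mathbf h|$, it follows that
$$|\mu(h)-\omega\chi(0)|\le C\|\chi\|_{C^N}\,u_2/|\mathbf h|.\tag{4.4}$$

First take $\lambda=n$ and $\chi=\chi_0$. Then $|\mathbf h|\asymp1$, $\epsilon^2=r_n$ and $\mu(h)=1+o(s_n)$. By (4.3), $u_2+s_n\le C\epsilon|\omega|$, and then (4.4) gives $|1-\omega|\le C\epsilon|\omega|$. Hence $\omega\to1$ and $s_n^2=O(1/k)$.

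For general $\lambda$, the argument of Lemma 2.2 gives
$$\mu(h)=\sum_iw_i\chi(i/\lambda)+O\big(\|\chi\|_{C^1}s_n\sqrt{\log n}\big).$$
We now know that $s_n(\log n)^C\le C_\nu(k/n)^\nu$. So (4.3) and (4.4) yield
$$\Big|\sum_iw_i\chi(i/\lambda)-\omega\chi(0)\Big|\le C_\nu(k/\lambda)^\nu(1+|\omega|)\|\chi\|_{C^N}.\tag{4.5}$$

It remains to bound $\omega$, which depends on $\lambda$. Let $W(\lambda)=\sum_iw_i\chi_0(i/\lambda)$. For large $A$, (4.5) with $\chi=\chi_0$ gives $1+|\omega|\le2\{1+|W(\lambda)|\}$. With $\chi(u)=\chi_0(u)-\chi_0(2u)$ it then gives
$$1+|W(\lambda/2)|\le\{1+C(k/\lambda)^{1/3}\}\{1+|W(\lambda)|\}.$$
Since $W=1$ on $[n/2,n]$, iteration shows that $W$, and hence $\omega$, is bounded for $\lambda\in[Ak,n]$. Thus (4.5) implies (2.6) on this range. For $k\le\lambda\le Ak$, (2.6) follows from Cauchy–Schwarz, and for $\lambda>n$ the sum is zero. □

**Theorem 4.2.** *Assume (A. 1)–(A. 4).*

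*(i) For each $\epsilon>0$ there is an admissible profile $w$, depending only on $d$ and $\epsilon$, such that*
$$\lim_{n\to\infty}\frac{\mathcal E_n(\mathbf w^{[k]})}{r_n}\le(1+\epsilon)K\qquad\text{when }k=\Big\{\frac{2^\theta B\|w\|^2}{DQ(w)}\Big\}^{1/2}\frac1{r_n}.$$
*These weights are both stable and regular.*

*(ii) Every sequence of weight vectors that is either stable or regular satisfies*
$$\liminf_{n\to\infty}\frac{\mathcal E_n(\mathbf w_n)}{r_n}\ge K .$$

*(iii) Let $\delta$ be small and $\ell\ge2J$. Let $\mathcal M_n=\inf_{\mathbf w_n}\sup_{\varphi\in\mathcal N(\delta,\ell)}\mathcal E_{n,\varphi}(\mathbf w_n)$, where the infimum is over all weight vectors. Then*
$$K\le\liminf_{n\to\infty}\mathcal M_n/r_n\le\limsup_{n\to\infty}\mathcal M_n/r_n<\infty .$$

*Proof.* In (i) we have $\log(n/k)\sim\frac12\log n$. By Theorem 2.5, the weights are stable and the limit is $2^{1-\theta/2}\{BD\|w\|^2Q(w)\}^{1/2}$. Choose $w$ by Theorem 3.2.

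For (ii), Proposition 4.1 allows us to assume regularity. Take a subsequence that attains the lower limit, along which the weights have a limit $w\in\mathcal W$ and $\log k/\log n$ converges. By Theorem 3.2, the constants $B'$ and $D'$ in Proposition 2.4 may be taken positive.

If $\log k/\log n$ does not tend to $1/2$, one of the two terms in that proposition exceeds $r_n$ by a power of $n$. Otherwise their sum is at least $\{2^{1-\theta/2}\sqrt{B'D'}+o(1)\}r_n$. Let $B'\uparrow B\|w\|^2$ and $D'\uparrow DQ(w)$, and apply Theorem 3.2.

The upper bound in (iii) follows from Theorem 2.5. Weights that nearly attain $\mathcal M_n$ are therefore stable, and (ii) gives the lower bound. □

**Remarks**

- A simple sufficient condition for regularity is that $s_n^{-2}\in[n^\beta,n^{1-\beta}]$ and $(\sum_iw_i^2)(\sum_ii^2w_i^2)=O(1)$. This follows from Cauchy–Schwarz with $k=s_n^{-2}$. For such weights, (ii) involves no neighbourhood.
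- For $d\ge4$, no non-negative profile is admissible. By Proposition 2.4 and Theorem 3.2, none attains the rate $r_n$ with $k\in[n^\beta,n^{1-\beta}]$.

## 5 Normal Distributions

**Corollary 5.1.** *Suppose the classes are $\mathcal N_d(\pm\mu,\Sigma)$, with any positive prior probabilities, where $\mu\ne0$ is not an eigenvector of $\Sigma$.*

*(i) Theorem 4.2 holds with $r_n=n^{-1/2}(\log n)^{(2d-5)/4}$.*

*(ii) For $d=2,3$, uniformly for $k\in[n^\beta,n^{1-\beta}]$, the unweighted $k$-nearest neighbour classifier has excess risk*
$$\Big\{\frac Bk+DQ_d\,\frac kn\Big(\log\frac nk\Big)^{d-5/2}\Big\}\{1+o(1)\},\qquad Q_d=\int_0^\infty\frac{t^2I_{d/2+1}(t)^2I_{d/2-1}(t)}{(2\pi t)^{d/2}I_{d/2}(t)^4}\,dt .$$

*(iii) Samworth's optimal weights, with $k\asymp n^{4/(d+4)}$, have excess risk of exact order $n^{-1/3}(\log n)^{-1/2}$ when $d=2$ and $n^{-3/7}(\log n)^{1/2}$ when $d=3$. When $d=4$, it is of larger order than $n^{-1/2}(\log n)^{3/2}$.*

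*Proof.* The assumptions were checked in Section 1.3, and $\theta=d-5/2$. For $w=\mathbb 1_{(0,1]}$,
$$b_w\{1/\psi(t)\}=\frac1{\psi(t)}\int_0^tu\psi(u)\,du=\frac{tI_{d/2+1}(t)}{I_{d/2}(t)},$$
which gives $Q(w)=Q_d$. Parts (ii) and (iii) now follow from Theorem 2.5, except when $d=4$. In that case $Q(w)=\infty$, and we use Proposition 2.4. □

Thus, for these distributions, the compact-set rate $n^{-4/(d+4)}$ fails in each of the dimensions $d=2,3,4$ that Cannings (n.d.) left open. His particular example has $\Sigma=I$, which violates (A. 4), so the corollary does not cover it.

## 6 Discussion

Under (A. 1)–(A. 4), the bias that limits the best weighted nearest neighbour classifiers arises where the radius of the neighbourhood matches the distance over which the density changes. The density is approximately exponential there, whatever the distribution. This is why the single functional $Q$ governs the choice of weights, and why the best scale $k$ is $\sqrt n$ up to a logarithmic factor in every dimension. The lower bound concerns weights that depend on neither the data nor the test point. For $d=2,3$, the local rules of Cannings et al. (2020) attain faster rates.

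Several questions remain.

- What replaces $Q$ for polynomial tails, or when $\gamma=\alpha$, as for normal classes with unequal covariance matrices? The displacement of the boundary need then no longer be linear in the weights.
- What are the exact rate and constant when (A. 4) fails?
- Can weights that are neither regular nor stable do better than $Kr_n$ at a single distribution?

## References

Cannings, T. I. (n.d.). Nearest neighbour classification in the tails of a distribution. Essay, Statistical Laboratory, University of Cambridge.

Cannings, T. I., Berrett, T. B., & Samworth, R. J. (2020). Local nearest neighbour classification with applications to semi-supervised learning. *Ann. Statist.*, *48*, 1789–1814.

Carlson, F. (1934). Une inégalité. *Ark. Mat. Astr. Fys.*, *25B*, 1–5.

Cover, T. M., & Hart, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inf. Th.*, *13*, 21–27.

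Fix, E., & Hodges, J. L. (1951). *Discriminatory analysis – nonparametric discrimination: Consistency properties*. Technical Report 4, USAF School of Aviation Medicine.

Gadat, S., Klein, T., & Marteau, C. (2016). Classification in general finite dimensional spaces with the $k$-nearest neighbor rule. *Ann. Statist.*, *44*, 982–1009.

Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, *1*, 175–194.

Hall, P., & Kang, K.-H. (2005). Bandwidth choice for nonparametric classification. *Ann. Statist.*, *33*, 284–306.

Hall, P., Park, B. U., & Samworth, R. J. (2008). Choice of neighbor order in nearest-neighbor classification. *Ann. Statist.*, *36*, 2135–2152.

Lovász, L., & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, *30*, 307–358.

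Okuno, A., & Shimodaira, H. (2020). Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *Adv. Neural Inf. Process. Syst.*, *33*.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.*, *40*, 2733–2763.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.*, *5*, 595–620.

Zhao, P., & Lai, L. (2021). Minimax rate optimal adaptive nearest neighbor classification and regression. *IEEE Trans. Inf. Th.*, *67*, 3155–3182.
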